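# Toeplitz Sensing Matrices Beyond Restricted Isometry, with Applications to Channel Estimation at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

A channel with $n$ taps, at most $S$ of them nonzero, is probed by $p$ random signs placed between guard intervals, and the output is observed in noise of variance $\sigma^2$. Haupt, Bajwa, Raz and Nowak showed that the channel can be estimated with squared error $O(S\sigma^2\log n/p)$ when $S\lesssim\sqrt{p/\log n}$. This paper asks at what sparsity level that accuracy becomes unattainable, and shows that there is no such level. For all but an arbitrarily small fraction of probes, a single semidefinite program attains it for every $S$ from $1$ to $n$, even when the channel has far more paths than the probe has symbols. The rate is minimax optimal for every $S$ when $n^\delta\le p\le n^{1-\delta}$. By contrast, the restricted isometry property fails once $S\gg p\log p$, and the Dantzig selector can lose a factor of nearly $p^4$. The proof has two parts. The first is a general theorem: the rate $S\log n$ is attainable whenever the spectral projectors of the Gram matrix onto $[0,t]$ have diagonal entries $O(t)$. The second verifies this condition by estimating the sublevel sets of a random Littlewood polynomial at all scales simultaneously.

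## I. Introduction

Probing a linear time-invariant channel with a known sequence produces a linear model $y=X\beta+\eta$, in which $\beta\in\mathbb R^n$ is the impulse response and $X$ is Toeplitz. Haupt, Bajwa, Raz and Nowak [1] proved that random probes give matrices with the restricted isometry property (RIP), meaning that the normalized matrix nearly preserves the length of every $S$-sparse vector. For a probe of $p$ random signs surrounded by guard intervals, they deduced that the Dantzig selector [2] satisfies
$$\|\hat\beta-\beta\|_2^2\le C\,\frac{S\sigma^2\log n}{p}\tag{1}$$
provided $S\le c\sqrt{p/\log n}$. They also observed that the probe length caps the order of the RIP in this model [1, Remark 3]. Later work on random convolutions made the required number of observations nearly linear in $S$ [3]–[5].

The guard-interval model differs from the usual models of compressed sensing in one respect: its matrix has full column rank however short the probe is. Counting equations therefore puts no limit on $S$, and the only possible obstruction is noise amplification. This leads to the question studied here. *How many paths can a random probe of length $p$ estimate with accuracy (1)?*

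One might expect the answer to be about $p$. The frequency response of a random probe has deep nulls, and a channel with many more than $p$ paths can concentrate its energy in one of them. Indeed, at $S=p^2$ the smallest sparse eigenvalue of $X^\top X/p$ is $O(p^{-2}\log^2p)$.

We show that there is nevertheless no limit. A convex program that does not know $S$ attains (1) for all $S\le n$. The reason is that the deep nulls are narrow: the normalized power spectrum lies below $t$ on a set of frequencies of measure $O(t)$. We prove that such a linear law suffices for (1) in an arbitrary linear model, and that no weaker power law does.

The rest of this section collects notation and cited results. Section II defines the estimator and gives the channel estimation results, including the matching lower bound and the failure of the ordinary Dantzig selector. Section III proves the two main theorems on which these rest. Section IV discusses extensions, earlier work and limitations.

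### A. Notation and Background

The letters $c,C$ denote positive constants that may change from line to line and are absolute unless subscripted. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order and $\circ$ is the entrywise product. We write $D(v)$ for the diagonal matrix with diagonal $v$. The vector $\beta_m$ keeps the $m$ entries of $\beta$ that are largest in magnitude and sets the others to zero. Finally, $e(\theta)=\exp(2\pi i\theta)$, and $\langle\theta\rangle$ is the distance from $\theta$ to the nearest integer.

Throughout, $x_1,\dots,x_p$ are independent uniform signs, and
$$F(\theta)=\frac1{\sqrt p}\sum_{l=1}^p x_l\,e(l\theta),\qquad \mu(\rho)=\operatorname{meas}\{\theta\in\mathbb R/\mathbb Z:|F(\theta)|\le\rho\}.$$
Let $\mathcal E$ be the event that
$$\sup_\theta|F^{(r)}(\theta)|\le p^r\log p\qquad(r=0,1,2).\tag{2}$$
Each $p^{-r}F^{(r)}$ is $Cp^{3/2}$-Lipschitz, so Hoeffding's inequality on a grid of $p^2$ points gives $\Pr(\mathcal E^c)\le p^{-10}$ for large $p$.

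We use four published results.

*Lemma 1 (Konyagin and Schlag [6]):* For every $\delta>0$, $\ \limsup_{p\to\infty}\Pr(\min_\theta|F(\theta)|\le\delta/p)\le C\delta$.

*Lemma 2 (Candès and Davenport [7]):* Let $X$ have at least $S$ rows and $n$ columns of squared norm $p$, and let $\eta\sim N(0,\sigma^2I)$. Every estimator based on $X\beta+\eta$ has mean squared error (MSE) at least $c(S\sigma^2/p)\log(n/S)$ at some $S$-sparse $\beta$.

*Lemma 3 ([8, Thm. 4.1.1]):* A symmetric $N\times N$ matrix $Y$ with centered, jointly Gaussian entries satisfies $\mathbb E\|Y\|\le\sqrt{2\|\mathbb EY^2\|\log(2N)}$.

*Lemma 4 (Esseen [9]):* A complex random variable $V$ satisfies, for all $r>0$,
$$\Pr(|V|\le r)\le Cr^2\int_{u\in\mathbb C,\ |u|\le1/r}\big|\mathbb E\,e(\operatorname{Re}(uV))\big|\,du .$$

## II. Short Random Probes and Sparse Channel Estimation

With guard intervals, the receiver observes the whole convolution of the probe with the channel:
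$$y=X\beta+\eta\in\mathbb R^{n+p-1},\qquad X_{ij}=x_{i-j+1},\qquad \eta\sim N(0,\sigma^2I),$$
where $x_l=0$ for $l\notin\{1,\dots,p\}$. The Gram matrix is given by
$$\frac1p(X^\top X)_{jk}=\int_0^1|F(\theta)|^2e((k-j)\theta)\,d\theta.\tag{3}$$
The probe and $\sigma$ are known. Every MSE below is an average over the noise with the probe fixed.

The proofs in this section use Theorems 4 and 5 and Corollary 1, which are established independently in Section III.

### A. MSE of Spectral Dantzig Selector Channel Estimates

We define the estimator for a general matrix $A$ with $N$ columns and Gram matrix $G=A^\top A$. The following condition takes the place of the RIP.

*Definition 1 (Small Eigenvalue Property):* Let $P_t$ be the orthogonal projector onto the eigenspaces of $G$ with eigenvalues at most $t$. The matrix $A$ satisfies $SEP(K)$ if $(P_t)_{ii}\le Kt$ for all $t>0$ and all $i$.

A nonzero projector has trace at least one, so $SEP(K)$ implies $G\succeq I/(KN)$. It allows eigenvalues of this order, and it makes no reference to sparsity.

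Put $\Lambda=\log(2N)$, and let $J$ be the least power of two with $J\ge3+\log_2N$. Then $J\le\min(9\Lambda,6N)$. Split the spectrum into bands by setting
$$\Pi_0=I-P_{1/K},\qquad \Pi_j=P_{2^{1-j}/K}-P_{2^{-j}/K}\quad(1\le j<J).$$
These projectors are mutually orthogonal and sum to the identity. Moreover,
$$G^{-1}\preceq K\sum_j2^j\Pi_j,\qquad \Big(\sum_{k\ge j}\Pi_k\Big)_{ii}\le2^{1-j}.\tag{4}$$

For $L$ a power of two, an *$L$-block* is a set $\{kL,\dots,(k+1)L-1\}\subset\{0,\dots,J-1\}$. For a block $U$, write $\Pi_U=\sum_{j\in U}\Pi_j$. For $L\in\{1,2,4,\dots,J/4\}$, let $\mathcal P_L$ be the set of pairs $(U,V)$ of $L$-blocks with $V=U+2L$ or $V=U+3L$. Define the norm
$$\mathcal N(v)=\max\left\{\max_j\frac{\|\Pi_jv\|_\infty}{\sqrt\Lambda},\ \ \max_L\max_{(U,V)\in\mathcal P_L}\frac{\|D(\Pi_Uv)\,\Pi_V\|}{\sqrt{L+2^{-L}\Lambda}}\right\}.\tag{5}$$
Given data $y$ with noise level $\nu$, the *spectral Dantzig selector* is
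$$\hat\beta\in\arg\min_z\|z\|_1\quad\text{subject to}\quad\mathcal N\big(G^{-1}A^\top(y-Az)\big)\le7\nu\sqrt K.\tag{6}$$
This is a semidefinite program with $O(\log N)$ operator-norm constraints. It is strictly feasible, since the least-squares estimate makes the left side of the constraint zero.

To estimate a channel, take $N=n+p^3$, and let $A$ be the $N\times N$ circulant matrix with first column $p^{-1/2}(x_1,\dots,x_p,0,\dots,0)^\top$. Pad $\beta$ and $y/\sqrt p$ with zeros to length $N$. The padded data equal $A\beta$ plus Gaussian noise of covariance at most $\nu^2I$, where $\nu=\sigma/\sqrt p$.

The eigenvalues of $G$ are $|F(k/N)|^2$ for $0\le k<N$, and every diagonal entry of $P_t$ equals the fraction of them that are at most $t$. If $f_1\le\dots\le f_N$ are the sorted eigenvalues, the least admissible constant is therefore
$$K=\max_r\frac{r}{Nf_r},$$
which is computed from one discrete Fourier transform of the probe. We solve (6) with this $K$ and keep the first $n$ coordinates.

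*Theorem 1 (Estimation at Every Sparsity Level):* For each $\varepsilon>0$ there are $C_\varepsilon$ and $p_\varepsilon$ such that, for $p\ge p_\varepsilon$, the probe has the following property with probability at least $1-\varepsilon$. For every $n\ge p^{1/3}$ and every $\beta\in\mathbb R^n$, the estimate above satisfies
$$\|\hat\beta-\beta\|_2^2\le\min_{0\le m\le n}\big(m\tau^2+\tau\|\beta-\beta_m\|_1\big),\qquad\tau^2=C_\varepsilon\frac{\sigma^2\log n}{p},\tag{7}$$
with probability at least $1-n^{-7}$ over the noise. If $\beta$ is $S$-sparse, for any $1\le S\le n$, then also $\mathbb E\|\hat\beta-\beta\|_2^2\le S\tau^2$.

*Proof:* By Corollary 1, with probability at least $1-\varepsilon$ the circulant matrix satisfies $SEP(K_\varepsilon)$ for all $N\ge p^3$. Apply Theorem 4 with $\nu=\sigma/\sqrt p$, and note that $\log(2N)\le C\log n$. ■

The restriction $n\ge p^{1/3}$ loses nothing, because for smaller $n$ the condition of [1] already holds for every $S\le n$.

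The bound (7) also covers approximately sparse channels. If the $j$-th largest tap is at most $Rj^{-\alpha-1/2}$ in magnitude, with $\alpha>1/2$, it gives error at most $C_\alpha R^{2/(2\alpha+1)}\tau^{4\alpha/(2\alpha+1)}$. This is the rate of [1, Cor. 1], without the requirement there that the probe lengthen as the noise decreases.

### B. MSE of Least-Squares and Minimax Channel Estimates

Let
$$\mathcal R(S)=\inf_{\hat\beta}\ \sup_{\beta\ S\text{-sparse}}\mathbb E\|\hat\beta-\beta\|_2^2 .$$
For orthogonal columns, the logarithmic factor in $\mathcal R(S)$ is $\log(en/S)$, which disappears as $S$ approaches $n$. For a random probe, the spectral nulls supply a second logarithm that takes over in that range.

*Theorem 2 (Minimax Rate):* With probability tending to one as $p\to\infty$, for all $n\ge S\ge p\log^2p$,
$$\mathcal R(S)\ge c\,\frac{S\sigma^2}{p}\,\log\min\Big\{\frac{S}{p\log^2p},\,p\Big\}.\tag{8}$$
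Consequently, fix $\varepsilon,\delta\in(0,1/2)$ and let $p$ be large enough. With probability at least $1-\varepsilon$,
$$c_\delta\frac{S\sigma^2\log n}{p}\le\mathcal R(S)\le C_\varepsilon\frac{S\sigma^2\log n}{p}\tag{9}$$
for all $n$ with $n^\delta\le p\le n^{1-\delta}$ and all $1\le S\le n$. The same bounds hold for all $n\ge p^{1/3}$ and $1\le S\le n^{1-\delta}$.

*Proof:* Let $T$ be the leading $S\times S$ submatrix of $X^\top X/p$. Placing a Gaussian prior on the first $S$ taps and letting its variance tend to infinity gives $\mathcal R(S)\ge(\sigma^2/p)\operatorname{tr}T^{-1}$.

Let $u_\theta=S^{-1/2}(e(-l\theta))_{l=1}^S$. Since $\int u_\theta u_\theta^*\,d\theta=I/S$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}T^{-1}=S\int u_\theta^*T^{-1}u_\theta\,d\theta\ge S\int\frac{d\theta}{u_\theta^*Tu_\theta}.$$
By (3), $u_\theta^*Tu_\theta$ is the average of $|F(\theta+\phi)|^2$ against the Fejér kernel, a probability density bounded by $1/(4S\langle\phi\rangle^2)$. On $\mathcal E$ we have $|F(\theta+\phi)-F(\theta)|\le\min(2,p\langle\phi\rangle)\log p$. Hence
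$$u_\theta^*Tu_\theta\le2|F(\theta)|^2+Ct,\qquad t=\max\{p\log^2p/S,\ 1/p\}\le1.$$
Theorem 5 with $M=\sqrt p$ shows that, with probability tending to one, $\mu(\sqrt r)\ge cr$ for $1/p\le r\le1$. Therefore
$$\int\frac{d\theta}{|F|^2+t}=\int_0^\infty\frac{\mu(\sqrt r)}{(r+t)^2}\,dr\ge c\int_t^1\frac{dr}{r},$$
which proves (8).

The upper bound in (9) is Theorem 1. The lower bound follows from Lemma 2 when $S\le n^{1-\delta/2}$. If $S>n^{1-\delta/2}$ and $n^\delta\le p\le n^{1-\delta}$, the minimum in (8) is at least $n^{\delta/3}$ for large $p$. ■

The quantity $\mathcal R(n)$ is the MSE of least squares. Thus, for $n^\delta\le p\le n^{1-\delta}$, that MSE exceeds the lower bound $n\sigma^2/p$ of [1, Thm. 1] by a factor of exact order $\log n$.

### C. MSE of Ordinary Dantzig Selector Channel Estimates

The ordinary Dantzig selector with tolerance $\lambda$ minimizes $\|z\|_1$ subject to $\|X^\top(y-Xz)\|_\infty\le p\lambda$. The choice made in [1] is $\lambda_a=\sigma\sqrt{2(1+a)(\log n)/p}$. The next result shows that Theorem 1 cannot be obtained from the RIP or with this estimator.

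*Theorem 3:* With probability tending to one as $p\to\infty$, the following hold for all $p\le S\le n$, where $\Gamma=\min\{S/p,\,p\}/\log p$.

(a) Some nonzero $S$-sparse $h$ satisfies $\|Xh\|_2^2\le C\Gamma^{-2}p\|h\|_2^2$.

(b) For each $a>0$ there is an $S$-sparse $\beta$ with $\|\beta\|_2^2\ge c_a\Gamma^4S\sigma^2\log n/p$ for which the Dantzig selector with tolerance $\lambda_a$ returns zero with probability at least $1-n^{-a/2}$.

(c) Let $S=p^2$ and $n=p^3$. For every tolerance $\lambda\ge0$ not depending on $y$, the worst-case MSE of the Dantzig selector over $S$-sparse channels is at least $cp(\log p)^{-5}\cdot S\sigma^2\log n/p$.

*Proof:* Work on $\mathcal E$. By Theorem 5 with $M=\log p$, we may assume that $|F(\theta_0)|\le(\log p)/p$ for some $\theta_0$. Then
$$|F(\theta)|^2\le2\big(p^{-2}+p^2\langle\theta-\theta_0\rangle^2\big)\log^2p .$$
Fix a smooth nonzero $w:\mathbb R\to[0,1]$ supported in $(0,1)$, and set $h_l=w(l/S)e(-l\theta_0)$. Poisson summation gives
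$$\Big|\sum_lh_le(l\theta)\Big|\le CS\big(1+S\langle\theta-\theta_0\rangle\big)^{-4}.$$
Put $H=X^\top X/p$. By (3), $\|Hh\|_\infty$ is at most the integral of the product of these two bounds. Replacing $h$ by its real or imaginary part, whichever has larger norm, we obtain a real $S$-sparse vector with
$$\|Hh\|_\infty\le C\Gamma^{-2},\qquad cS\le\|h\|_2^2\le\|h\|_1\le S.\tag{10}$$
Part (a) follows from $h^\top Hh\le\|h\|_1\|Hh\|_\infty$.

Let $g=X^\top\eta/p$, whose entries are $N(0,\nu^2)$ with $\nu=\sigma/\sqrt p$. With probability at least $1-n^{-a/2}$, we have $\|g\|_\infty\le\nu\sqrt{(2+a)\log n}$. Take $\beta=c_a\nu\sqrt{\log n}\,\Gamma^2h$ with $c_a$ small. On that event $\|H\beta+g\|_\infty\le\lambda_a$, so zero is feasible and is the unique minimizer. This proves (b).

For (c), suppose first that $\lambda\le\nu/2$. The constraint forces $|(H(\hat\beta-\beta))_i|\ge|g_i|-\nu/2$ for every $i$. Since $\|H\|\le\log^2p$, the MSE is at least $cn\nu^2/\log^4p$, which is the claimed bound.

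Suppose instead that $\lambda>\nu/2$. Take $\beta=c\lambda\Gamma^2h$, so that $\|H\beta\|_\infty\le\lambda$ and $\|\beta\|_1\ge c\nu p^4/\log^2p$. Then $H^{-1}g$ is feasible, so $\|\hat\beta\|_1\le\|H^{-1}g\|_1$. By Corollary 1 we may assume $K\le\log p$, and Theorem 4 then gives
$$\mathbb E\|H^{-1}g\|_1\le\sqrt{n\mathcal R(n)}\le C\nu p^3\log p .$$
Restricting the error to the support of $\beta$ yields
$$\mathbb E\|\hat\beta-\beta\|_2\ge\frac{\|\beta\|_1-\mathbb E\|\hat\beta\|_1}{\sqrt S}\ge\frac{c\nu p^3}{\log^2p},$$
which is more than enough. ■

## III. The Small Eigenvalue Property Suffices, and Random Probes Satisfy It

### A. General Observation Matrices

Under $SEP(K)$, each of the $J$ bands contributes variance $O(K\nu^2)$ to each coordinate of the least-squares estimate. Thresholding that estimate therefore gives an error bound of order $K\nu^2S\log^2N$, which has one logarithm too many.

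To remove it, we use the fact that the least-squares noise is spread over many coordinates, whereas the error of an $\ell_1$ minimizer is nearly sparse. The norm (5) expresses this spreading as a convex constraint. The first lemma shows that a vector of bounded norm cannot be both large and sparse. Its first step adapts the device of keeping the smaller of two increments, familiar from maximal inequalities [10, Sec. 10].

*Lemma 5:* For every $v\in\mathbb R^N$,
$$\|v\|_4^2\le C\sqrt\Lambda\,\mathcal N(v)\,\|v\|_2\qquad\text{and}\qquad\|v\|_2^2\le C\sqrt\Lambda\,\mathcal N(v)\,\|v\|_1.\tag{11}$$

*Proof:* Consider real numbers $s_0,\dots,s_{J-1}$, and write $s_U=\sum_{j\in U}s_j$. Let $m_L$ be the maximum of $|s_W|$ over unions $W$ of two adjacent $L$-blocks, and let
$$d_L=\max_{(U,V)\in\mathcal P_L}\min(|s_U|,|s_V|)\le\Big(\sum_{(U,V)\in\mathcal P_L}s_U^2s_V^2\Big)^{1/4}.$$

A union of two adjacent $2L$-blocks consists of four consecutive $L$-blocks. Its two end blocks form a pair in $\mathcal P_L$, so one of them can be deleted while changing the sum by at most $d_L$. The end blocks of the remaining three also form a pair in $\mathcal P_L$, and we delete one of them in the same way. Hence $m_{2L}\le m_L+2d_L$. Since $m_1\le2\max_j|s_j|$ and $m_{J/2}=|\sum_js_j|$,
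$$\Big|\sum_js_j\Big|\le2\Big(\sum_js_j^4\Big)^{1/4}+2\sum_L\Big(\sum_{(U,V)\in\mathcal P_L}s_U^2s_V^2\Big)^{1/4}.$$

Apply this at each coordinate $i$, with $s_j=(\Pi_jv)_i$, and use Minkowski's inequality:
$$\|v\|_4\le2\Big(\sum_j\|\Pi_jv\|_4^4\Big)^{1/4}+2\sum_L\Big(\sum_{(U,V)\in\mathcal P_L}\|D(\Pi_Uv)\Pi_Vv\|_2^2\Big)^{1/4}.$$
By homogeneity we may assume $\mathcal N(v)=1$. Then
$$\|\Pi_jv\|_4^4\le\Lambda\|\Pi_jv\|_2^2,\qquad\|D(\Pi_Uv)\Pi_Vv\|_2^2\le(L+2^{-L}\Lambda)\|\Pi_Vv\|_2^2 .$$
Each $L$-block is the second member of at most two pairs in $\mathcal P_L$. Orthogonality therefore gives
$$\|v\|_4\le C\|v\|_2^{1/2}\Big(\Lambda^{1/4}+\sum_L\big(L^{1/4}+2^{-L/4}\Lambda^{1/4}\big)\Big)\le C\Lambda^{1/4}\|v\|_2^{1/2},$$
because $L$ runs over powers of two below $J\le9\Lambda$. This is the first inequality. The second follows from it and Hölder's inequality $\|v\|_2^3\le\|v\|_1\|v\|_4^2$. ■

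The next lemma will show that the noise satisfies the constraints. It is a version, for correlated Gaussian weights, of Rudelson's self-bounding argument [11].

*Lemma 6:* Let $\zeta\sim N(0,\Sigma)$ in $\mathbb R^N$, and let $\Pi$ be an orthogonal projector. Suppose that $\max_i\Sigma_{ii}\le a$ and $\|\Sigma\|\max_i\Pi_{ii}\le b$. Then, for all $u>0$,
$$\Pr\Big(\|D(\zeta)\Pi\|>\sqrt a+\sqrt{8b\Lambda}+\sqrt{2bu}\Big)\le e^{-u}.$$

*Proof:* Let $Z=\|D(\zeta)\Pi\|$, so that $Z^2=\|\Pi D(\zeta)^2\Pi\|$. Let $\tilde\zeta$ be an independent copy of $\zeta$. The vectors $g=(\zeta+\tilde\zeta)/\sqrt2$ and $\tilde g=(\zeta-\tilde\zeta)/\sqrt2$ are again independent copies of $\zeta$. By Jensen's inequality,
$$\mathbb EZ^2\le a+\mathbb E\big\|\Pi\big(D(\zeta)^2-D(\tilde\zeta)^2\big)\Pi\big\|=a+2\,\mathbb E\|Y\|,\qquad Y=\Pi D(g)D(\tilde g)\Pi.$$
Given $g$, the matrix $Y$ is symmetric and Gaussian, and
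$$\mathbb E[Y^2\mid g]=\Pi D(g)(\Sigma\circ\Pi)D(g)\Pi\preceq b\,\Pi D(g)^2\Pi.$$
Here we used $\Sigma\circ\Pi\preceq\|\Sigma\|\,(I\circ\Pi)$, a consequence of the Schur product theorem. Lemma 3 now gives $\mathbb EZ^2\le a+\sqrt{8b\Lambda}\,(\mathbb EZ^2)^{1/2}$, and hence $\mathbb EZ\le\sqrt a+\sqrt{8b\Lambda}$.

Comparison with the Frobenius norm shows that $\|D(w)\Pi\|^2\le\|w\|_2^2\max_i\Pi_{ii}$ for all $w$. Thus $Z$ is a $\sqrt b$-Lipschitz function of a standard Gaussian vector, and Gaussian concentration completes the proof. ■

These two lemmas yield the first main result.

*Theorem 4:* Let $A$ satisfy $SEP(K)$, and let $y=A\beta+\eta$, where $\eta$ is centered Gaussian with covariance at most $\nu^2I$. For every $\beta\in\mathbb R^N$, with probability at least $1-N^{-7}$, every solution of (6) satisfies
$$\|\hat\beta-\beta\|_2^2\le4\min_{0\le m\le N}\big(m\tau^2+\tau\|\beta-\beta_m\|_1\big),\qquad\tau=C\nu\sqrt{K\log(2N)}.$$
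If $\beta$ is $S$-sparse, with $1\le S\le N$, then $\mathbb E\|\hat\beta-\beta\|_2^2\le CK\nu^2S\log(2N)$.

*Proof:* Rescale the data so that $K\nu^2=1$. With $\xi=G^{-1}A^\top\eta$, the constraint in (6) reads $\mathcal N(\beta+\xi-z)\le7$. We first show that $\beta$ is feasible with high probability.

By (4), $\Pi_U\xi$ has covariance at most $\sum_{j\in U}2^j\Pi_j$. This matrix has diagonal entries at most $2|U|$ and norm at most $2^{\max U}$. In particular, each coordinate of $\Pi_j\xi$ exceeds $7\sqrt\Lambda$ in magnitude with probability at most $(2N)^{-12}$.

If $(U,V)\in\mathcal P_L$, then $\min V\ge\max U+L+1$. By (4), Lemma 6 applies to $\Pi_U\xi$ and $\Pi_V$ with $a=2L$ and $b=2^{-L}$. Taking $u=8\Lambda$, we find that
$$\|D(\Pi_U\xi)\Pi_V\|\le\sqrt{2L}+(\sqrt8+4)\sqrt{2^{-L}\Lambda}\le7\sqrt{L+2^{-L}\Lambda}$$
except with probability $(2N)^{-8}$. There are at most $4J$ pairs in all, so
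$$\Pr(\mathcal N(\xi)>7)\le JN(2N)^{-12}+4J(2N)^{-8}\le N^{-7}.$$

Suppose that $\mathcal N(\xi)\le7$, and let $v=\hat\beta-\beta$. Then $\mathcal N(v)\le14$, and Lemma 5 gives $\|v\|_2^2\le\tau\|v\|_1$. Since $\|\hat\beta\|_1\le\|\beta\|_1$, we also have
$$\|v\|_1\le2\sqrt m\,\|v\|_2+2\|\beta-\beta_m\|_1\qquad\text{for every }m.$$
Combining these with $2\tau\sqrt m\|v\|_2\le\frac12\|v\|_2^2+2m\tau^2$ proves the first assertion.

For the second, note that $\mathcal N(\xi-v)\le7$ always holds. By Lemma 5, $\|v\|_2\le\|\xi\|_2+C\sqrt{N\Lambda}$. The covariance of $\xi$ is at most $NI$, so $\mathbb E\|v\|_2^4\le CN^4$. By Cauchy–Schwarz, the exceptional event contributes at most $CN^2N^{-7/2}\le C$ to the MSE. ■

### B. Binary Probes

If $F(\theta)$ were a standard complex Gaussian variable, $\mathbb E\mu(\rho)$ would be about $\rho^2$. Two difficulties remain. We need this estimate down to $\rho\approx1/p$, which is below the Berry–Esseen scale. We also need it at about $\log p$ dyadic scales simultaneously, where a first-moment bound would lose a logarithm. We therefore estimate a variance. The division into arcs follows [6], and the differencing argument in Lemma 8 follows Cook and Nguyen [12].

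Fix $\gamma=1/100$, and assume throughout that $p$ is large. Define
$$\mathfrak M=\{\theta:\langle q\theta\rangle\le p^{-1+3\gamma}\text{ for some integer }1\le q\le p^\gamma\},\qquad\Omega=(0,\tfrac12)\setminus\mathfrak M.$$
The set $\mathfrak M$ has measure at most $2p^{-1+4\gamma}$. It consists of at most $p^{2\gamma}$ arcs, each of length at most $2p^{-1+3\gamma}$, whose centers are at least $p^{-2\gamma}$ apart and include $0$ and $1/2$. In particular, every component of $\Omega$ has length at least $p^{-2\gamma}/2$.

We use the elementary bounds $|\cos\pi b|\le\exp(-2\langle b\rangle^2)$ and, for an interval $W$ of $L\ge2$ integers,
$$\Big|\frac1L\sum_{l\in W}e(l\alpha)\Big|\le\min\Big\{\frac1{2L\langle\alpha\rangle},\ 1-c\min(1,L\langle\alpha\rangle)^2\Big\}.\tag{12}$$

*Lemma 7:* With probability at least $1-Cp^{-\gamma}$, we have $|F|>p^{-1/4}$ throughout $\mathfrak M$.

*Proof:* The values $F(0)$ and $F(1/2)$ are normalized sums of signs, so both exceed $p^{-\gamma}$ in magnitude except with probability $Cp^{-\gamma}$. On $\mathcal E$, this settles all points within $p^{-1-2\gamma}$ of $0$ or $1/2$.

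For any other $\theta$, (12) with $\alpha=2\theta$ gives $\sum_l(\operatorname{Re}(we(l\theta)))^2\ge cp^{1-4\gamma}|w|^2$ for all $w\in\mathbb C$. Hence, for $|u|\le p^{1/4}$,
$$\big|\mathbb E\,e(\operatorname{Re}(uF(\theta)))\big|=\prod_l\big|\cos\big(2\pi p^{-1/2}\operatorname{Re}(ue(l\theta))\big)\big|\le\exp(-cp^{-4\gamma}|u|^2).$$
Lemma 4 gives $\Pr(|F(\theta)|\le2p^{-1/4})\le Cp^{-1/2+4\gamma}$.

The remaining part of $\mathfrak M$ has a $(p^{-5/4}/\log p)$-net of at most $Cp^{1/4+5\gamma}\log p$ of its points. Thus $|F|>2p^{-1/4}$ on the net, except with probability $Cp^{-1/4+9\gamma}\log p$. The derivative bound in (2) finishes the proof. ■

On $\Omega$ we need a two-point estimate. Fix $\theta_1,\theta_2\in\Omega$ with
$$s:=p|\theta_1-\theta_2|\ge p^{-\gamma}.$$
For $w=(w_1,w_2)\in\mathbb C^2$, put $b_l=\operatorname{Re}\big(w_1e(l\theta_1)+w_2e(l\theta_2)\big)$. The frequencies $2\theta_1$, $2\theta_2$ and their midpoint $\theta_1+\theta_2$ are all at distance at least $p^{-1+3\gamma}$ from the integers. Expanding the square and using (12), we obtain, for an interval $W$ of $L$ integers,
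$$\sum_{l\in W}b_l^2=\frac L2\,Q_W(w)+O(p^{1-3\gamma}|w|^2).\tag{13}$$
Here $Q_W$ is a Hermitian form with eigenvalues $1\pm|\kappa_W|$, where $\kappa_W=L^{-1}\sum_{l\in W}e(l(\theta_1-\theta_2))$. If $L\ge p/\log^3p$, then (12) gives $1-|\kappa_W|\ge cp^{-2\gamma}/\log^6p$. The main term of (13) therefore dominates, and
$$\sum_{l\in W}b_l^2\ge\frac L4Q_W(w)\ge\frac{c\,p^{1-2\gamma}}{\log^9p}\,|w|^2.\tag{14}$$

Write $Q$ and $\kappa$ for the case $W=\{1,\dots,p\}$. For $u\in\mathbb C^2$ and $w=2u/\sqrt p$, the joint characteristic function is
$$\chi(u)=\mathbb E\,e\big(\operatorname{Re}(u_1F(\theta_1)+u_2F(\theta_2))\big)=\prod_{l=1}^p\cos(\pi b_l).$$

*Lemma 8:* If $|u|\le p^2$, then $|\chi(u)|\le\exp(-2Q(u))+\exp(-2\log^2p)$.

*Proof:* We may assume that $\sum_{l=1}^p\langle b_l\rangle^2\le\log^2p$, since otherwise the second term suffices. It is then enough to show that $|b_l|\le1/2$ for all $l$, because (14) gives $\sum\langle b_l\rangle^2=\sum b_l^2\ge Q(u)$ in that case.

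Write $b_l=m_l+r_l$ with $m_l\in\mathbb Z$ and $|r_l|=\langle b_l\rangle$. Let $k=6/\gamma$. At most $4^{k+1}\log^2p$ indices have $|r_l|>2^{-k-1}$. Hence some interval $W_0\subset\{1,\dots,p\}$ of length at least $2p/\log^3p$ contains none of them.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le p^\gamma$ with $\langle q\theta_1\rangle,\langle q\theta_2\rangle\le2p^{-\gamma/2}$. Let $\Delta_qb_l=b_{l+q}-b_l$. Then
$$|\Delta_q^kb_l|\le2p^2(4\pi p^{-\gamma/2})^k<\tfrac12 .$$
Whenever $l$ and $l+kq$ lie in $W_0$, we also have $|\Delta_q^kr_l|\le1/2$. The integer $\Delta_q^km_l$ must then be zero.

Assume by symmetry that $|w_1|\ge|w_2|$, and set $d=q\lceil1/(4\langle q\theta_1\rangle)\rceil$. Since $\theta_1\notin\mathfrak M$, we have $d\le p^{1-2\gamma}$. Also $\langle d\theta_1\rangle\ge1/4$, so $|e(d\theta_1)-1|\ge1$.

Let $W=\{l:\ l,\ l+kd\in W_0\}$, an interval of length at least $p/\log^3p$. The polynomial $(z^q-1)^k$ divides $(z^d-1)^k$, so $\Delta_d^km_l=0$ on $W$. Consequently
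$$\sum_{l\in W}(\Delta_d^kb_l)^2=\sum_{l\in W}(\Delta_d^kr_l)^2\le4^k\log^2p .$$
The sequence $\Delta_d^kb_l$ has the same form as $b_l$, with $w_i$ replaced by $w_i(e(d\theta_i)-1)^k$. By (14), $|w_1|^2\le Cp^{-1+2\gamma}\log^{11}p$. Hence $|b_l|\le2|w_1|\le1/2$ for all $l$. ■

Fix a smooth $\psi:\mathbb C\to[0,1]$ that equals one for $|z|\le1$ and zero for $|z|\ge2$. Set
$$Y_\rho(\theta)=\psi(F(\theta)/\rho),\qquad g(\rho)=\mathbb E\,\psi(\zeta/\rho),$$
where $\zeta$ is a standard complex Gaussian variable. Then $\rho^2/2\le g(\rho)\le4\rho^2$ for $\rho\le1$.

*Lemma 9:* Let $\rho,\rho_1,\rho_2\in[1/p,1]$ and $\theta,\theta_1,\theta_2\in\Omega$. Then
$$\mathbb E\,Y_{\rho_1}(\theta_1)Y_{\rho_2}(\theta_2)\le C\rho_1^2\rho_2^2/\min(1,s)^2\qquad\text{if }s\ge p^{-\gamma},\tag{15}$$
$$\mathbb E\,Y_\rho(\theta_1)Y_\rho(\theta_2)=g(\rho)^2+O(p^{-\gamma}\rho^4)\qquad\text{if }s\ge p^{\gamma},\tag{16}$$
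$$\mathbb E\,Y_\rho(\theta)=g(\rho)+O(p^{-\gamma}\rho^2).\tag{17}$$

*Proof:* Write $\psi(z)=\int_{\mathbb C}\hat\psi(u)\,e(\operatorname{Re}(uz))\,du$, where $\hat\psi$ is a Schwartz function. Then
$$\mathbb E\,Y_{\rho_1}(\theta_1)Y_{\rho_2}(\theta_2)=\rho_1^2\rho_2^2\int_{\mathbb C^2}\hat\psi(\rho_1u_1)\hat\psi(\rho_2u_2)\chi(u)\,du .$$
In the region $|u|>p^2$ we have $|(\rho_1u_1,\rho_2u_2)|>p$, so that region contributes $O(p^{-10})$. By Lemma 8,
$$\int_{|u|\le p^2}|\chi|\le\frac{C}{1-|\kappa|^2}+Cp^8e^{-2\log^2p}.$$
Together with (12), this proves (15).

If $s\ge p^\gamma$, then $|\kappa|\le p^{-\gamma}$. For $|u|\le\log p$, (13) and the Taylor expansion of $\log\cos$ give
$$\log\chi(u)=-\pi^2|u|^2+O\big(p^{-\gamma}|u|^2+|u|^4/p\big).$$
Using Lemma 8 for larger $u$, we obtain $\int_{|u|\le p^2}|\chi(u)-e^{-\pi^2|u|^2}|\,du\le Cp^{-\gamma}$. Since $e^{-\pi^2|u|^2}$ is the characteristic function of two independent copies of $\zeta$, (16) follows.

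For (17), take $\theta_1=\theta$, choose any $\theta_2\in\Omega$ with $s\ge p^\gamma$, and repeat the argument on the plane $u_2=0$. ■

We can now prove the second main result.

*Theorem 5:* For $4\le M\le p$, with probability at least $1-CM^{-1/200}$,
$$c\rho^2\le\mu(\rho)\le C\rho^2\qquad\text{for all }\rho\in[M/p,\,1].$$

*Proof:* By enlarging $C$, we may assume that $p$ is large. Fix $\rho\in[1/p,1]$, and set
$$Z_\rho=\int_\Omega Y_\rho,\qquad\bar Z=g(\rho)\operatorname{meas}(\Omega),\qquad\omega=(p\rho)^{-\gamma/2}\in[p^{-\gamma/2},1],\qquad h=p^{-1-\gamma}.$$
We claim that
$$\mathbb E|Z_\rho-\bar Z|\le C\omega\rho^2.\tag{18}$$

We first discard the points at which $F$ moves slowly. If $\rho\le p^{-1/4}$, let
$$Y^*(\theta)=Y_\rho(\theta)\,\mathbf 1_{\mathcal E}\,\mathbf 1\{|F'(\theta)|\ge\omega p\}.$$
If $\rho>p^{-1/4}$, let $Y^*=Y_\rho$. In both cases put $Z^*=\int_\Omega Y^*$.

Consider the first case. For each $\theta\in\Omega$, one of the points $\phi=\theta\pm h$ lies in $\Omega$. If $\mathcal E$ holds and $Y^*(\theta)\ne Y_\rho(\theta)$, Taylor's theorem gives
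$$|F(\phi)|\le2\rho+\omega p^{-\gamma}+p^{-2\gamma}\log p\le2\omega p^{-\gamma}.$$
Applying (15) with $\rho_1=\rho$, $\rho_2=2\omega p^{-\gamma}$ and $s=p^{-\gamma}$ yields $\mathbb E[Y_\rho(\theta)-Y^*(\theta)]\le p^{-10}+C\omega^2\rho^2$. In both cases, therefore, using (17),
$$\mathbb E|Z_\rho-Z^*|\le C\omega^2\rho^2,\qquad\mathbb EZ^*\ge\bar Z-C\omega^2\rho^2.\tag{19}$$

Next we bound $\mathbb E(Z^*)^2=\iint_{\Omega^2}\mathbb E\,Y^*(\theta)Y^*(\phi)\,d\theta\,d\phi$ according to the distance between the two points.

- Pairs with $|\theta-\phi|\ge p^{-1+\gamma}$ contribute at most $\bar Z^2+Cp^{-\gamma}\rho^4$, by (16).
- Pairs with $h\le|\theta-\phi|<p^{-1+\gamma}$ contribute at most $Cp^{-1+3\gamma}\rho^4$, by (15).
- If $\rho>p^{-1/4}$, pairs with $|\theta-\phi|<h$ contribute at most $Ch\rho^2\le Cp^{-1/2}\rho^4$, by (17).
- If $\rho\le p^{-1/4}$, $|\theta-\phi|<h$ and $Y^*(\theta)Y^*(\phi)>0$, then
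$$4\rho\ge|F(\phi)-F(\theta)|\ge|\phi-\theta|\,(\omega p-hp^2\log p)\ge\tfrac12\omega p\,|\phi-\theta|.$$
Thus $|\phi-\theta|\le8\rho/(\omega p)$, and by (17) these pairs contribute at most $C\rho^3/(\omega p)\le C\omega^2\rho^4$.

Hence $\mathbb E(Z^*)^2\le\bar Z^2+C\omega^2\rho^4$. With (19), this gives $\mathbb E(Z^*-\bar Z)^2\le C\omega^2\rho^4$, and (18) follows.

By Markov's inequality, $c\rho^2\le Z_\rho\le C\rho^2$ except with probability $C(p\rho)^{-\gamma/2}$. These probabilities sum to at most $CM^{-\gamma/2}$ over the powers of two in $[M/(4p),1]$.

Given any $\rho\in[M/p,1]$, choose powers of two $\rho_-\in(\rho/4,\rho/2]$ and $\rho_+\in[\rho,2\rho)$. Then
$$Z_{\rho_-}\le\operatorname{meas}\{\theta\in\Omega:|F(\theta)|\le\rho\}\le Z_{\rho_+}.$$
Since $|F|$ is even, $-\Omega$ contributes the same amount to $\mu(\rho)$ as $\Omega$. On the event of Lemma 7, $\mathfrak M$ contributes nothing when $\rho\le p^{-1/4}$. For larger $\rho$, it contributes at most $2p^{-1+4\gamma}\le\rho^2$. ■

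*Corollary 1:* For each $\varepsilon>0$ there is $K_\varepsilon$ such that, for all large $p$, with probability at least $1-\varepsilon$ the circulant matrices of Section II-A satisfy $SEP(K_\varepsilon)$ for all $N\ge p^3$.

*Proof:* The nonconstant trigonometric polynomial $|F|^2-t$ has fewer than $2p$ zeros. The set $\{|F|^2\le t\}$ therefore has at most $2p$ components, and counting the points $k/N$ in it gives
$$(P_t)_{ii}\le\mu(\sqrt t)+2p/N\le\mu(\sqrt t)+2p^{-2}.\tag{20}$$
Choose $\delta\le1$ small in Lemma 1 and $M$ large in Theorem 5, both depending only on $\varepsilon$. For large $p$, with probability at least $1-\varepsilon$, we have $P_t=0$ for $t\le\delta^2/p^2$, and $\mu(\sqrt t)\le C\max(t,M^2/p^2)$ for all $t$. By (20), $K_\varepsilon=CM^2/\delta^2$ works. ■

## IV. Discussion

### A. Generalizations

The constant in Theorem 1 depends on $\varepsilon$ only because of the few deepest nulls. When $S=o(p^2)$ these can be ignored, and we obtain an absolute constant with probability tending to one.

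*Theorem 6:* Let $4\le M\le p$, and put $t_0=M^2/p^2$ and $P=P_{t_0}$. In (5) and (6), take $K$ to be a suitable absolute constant $K_0$, replace each $\Pi_j$ by $\Pi_j(I-P)$, and invert $G$ only on the range of $I-P$. With probability at least $1-CM^{-1/200}$ over the probe, the following holds for all $n\ge p^{1/3}$ and $S\le cp^2/M^2$. For every $S$-sparse channel, the resulting estimate satisfies (1), with an absolute constant, with probability at least $1-n^{-7}$.

*Proof:* By Theorem 5 and (20), $(P_t)_{ii}\le K_0t$ for all $t\ge t_0$. The modified projectors therefore satisfy (4) on the range of $I-P$. As in Theorem 4, $\beta$ is feasible with the stated probability.

On that event, $v=\hat\beta-\beta$ satisfies $\|v\|_1\le2\sqrt S\|v\|_2$. The proof of Lemma 5 gives $\|(I-P)v\|_4^2\le\tau\|v\|_2$, where $\tau=C\sigma\sqrt{(\log n)/p}$. Also
$$\|Pv\|_4^2\le\|Pv\|_\infty\|Pv\|_2\le\sqrt{K_0t_0}\,\|v\|_2^2 .$$
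Inserting these bounds into $\|v\|_2^3\le\|v\|_1\|v\|_4^2$ yields
$$\|v\|_2\le4\sqrt S\,\tau+4\sqrt{SK_0t_0}\,\|v\|_2 .$$
The last term can be absorbed when $SK_0t_0\le1/64$. ■

Theorem 4 uses no Toeplitz structure. With $A=\Sigma^{-1/2}$, it applies to a sparse vector observed in Gaussian noise of covariance $\Sigma$. For example, let $\Sigma^{-1}$ be $I/N$ plus the Laplacian of a square two-dimensional torus with $N$ sites, so that the noise is a Gaussian free field. Counting eigenvalues shows that $SEP(C)$ holds. Sparse vectors can therefore be estimated with MSE $O(S\log N)$, as in unit white noise, although the noise variance at each site is itself of order $\log N$.

The linear law in Definition 1 cannot be relaxed to $(P_t)_{ii}\le Kt^\alpha$ for any $\alpha<1$. A circulant Gram matrix with eigenvalues $(1/N+\langle k/N\rangle)^{1/\alpha}$ satisfies the relaxed condition, but its minimax risk at $S=N$ is $\nu^2\operatorname{tr}G^{-1}\ge\nu^2N^{1/\alpha}$. By the lower bound in Theorem 5, random probes lie exactly at the critical exponent.

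### B. Connections with Other Works

The model and the target rate (1) come from [1]. For subsampled random convolutions, Rauhut, Romberg and Tropp [3] lowered the exponent of $S$ in the number of observations from $2$ to $3/2$. Krahmer, Mendelson and Rauhut [4] reached $S\log^2S\log^2n$, and Mendelson, Rauhut and Ward [5] improved the logarithms for recovery. All these guarantees require the number of effective observations to exceed $S$. In the guard-interval model that number is $p$, and Theorem 1 removes the requirement. Theorem 3(a) shows that no sharpening of the RIP, or of restricted eigenvalue bounds [13], could do so.

Ill-conditioned sparse regression has been approached in several other ways. Kelner, Koehler, Meka and Rohatgi [14] bound the prediction error when the covariance has few outlying eigenvalues, with an exponential dependence on the sparsity. Kotekal and Gao [15] determine minimax rates under equicorrelated noise. Here the small eigenvalues occupy a growing number of scales, the loss is the estimation error, and $S$ is unrestricted.

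Inverting the design and then thresholding is treated in [16], [17]. It leads to the bound with an extra logarithm mentioned in Section III-A. Dantzig-type programs with multiscale constraints appear in [18], although those constraints are spatial and differ from (5). The two cases in the proof of Theorem 3(c) are analogous to Bellec's noise barrier and large-signal bias [19].

The minimum modulus of a random Littlewood polynomial is studied in [6], [12]. Lemmas 7–9 are variants of estimates in those papers, proved here in the form needed for Theorem 5.

Specially constructed binary probes can avoid nulls altogether. Flat Littlewood polynomials exist [20], and a recent preprint announces ultraflat ones [21]. Such probes make $X$ well conditioned, whereas the present results concern typical probes. By Theorem 1 and Lemma 2, when $S\le n^{1-\delta}$, no probe of the same energy improves on a typical random one by more than a constant factor in minimax MSE.

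### C. Limitations

Guard intervals are essential, since a partial Toeplitz matrix with fewer than $\min(2S,n)$ rows cannot identify all $S$-sparse channels. Theorem 2 leaves the exact logarithmic factor open when $S=n^{1-o(1)}$ and either $p=n^{o(1)}$ or $p\ge n^{1-o(1)}$, although the upper bound (1) holds there too. Finally, the constants have not been optimized, and the program (6), while of polynomial size, is much more expensive than a linear program. For a given probe the asymptotic analysis can be bypassed, because $K$ can be computed directly and inserted into Theorem 4.
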